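\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Fixation of strictly dominated strategies in the Moran process: three strategies versus four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a strategy which is never the fittest can take over a large population. Such a strategy is strictly dominated, and the replicator dynamics removes it. We consider the frequency-dependent Moran process without mutations, with population size $N$ and intensity of selection $w$, started with all frequencies at least $(Nw)^{-\eta}$ for a small $\eta>0$. If there are at most three strategies, a strictly dominated strategy becomes extinct with probability tending to 1 as $Nw\to\infty$. The same holds for any number of strategies if the dominating strategy is pure. For every number $d\geq 4$ of strategies, however, we exhibit open sets of pay-off matrices for which a strategy strictly dominated by a mixed strategy is fixated with probability tending to 1, uniformly over those initial conditions. In one of these sets fixation takes only $O((N/w)\log (Nw))$ steps. In another, the winner is also a repeller of the replicator dynamics. The main tool, valid for every game, is an estimate showing that the logarithm of each frequency obeys the replicator equation up to the moment of extinction.
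\end{abstract}

\section{Introduction}
\label{intro}

In the frequency-dependent Moran process \cite{moran}, \cite{nowaknature}, \cite{taylor}, the $N$ individuals of a population play a symmetric game and reproduce according to their pay-offs. As there are no mutations, one strategy is eventually adopted by everybody. For two strategies, an exact formula tells us which one wins when $N$ is large, see \cite{antal} and \cite{shapes}. Less is known for more strategies. There are expansions for weak selection \cite{braga}, bounds and algorithms for constant fitnesses \cite{goldberg}, and results on the zero-sum rock-paper-scissors game \cite{berr}, \cite{foxall}.

Ferreira and Neves \cite{fn} obtained general bounds for three strategies by comparison with birth-death processes. They deduced that a strategy which is everywhere the least fit has vanishing fixation probability. They also gave an example in which a \textit{repeller}, i.e.\ a strategy which is the least fit when it is close to fixation, is fixated with probability tending to 1. The winner in that example is still the fittest strategy when it is rare. This suggests the question of the present paper: \textit{must the winner be the fittest strategy somewhere?}

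A strategy which is nowhere the fittest is the same thing as a strategy strictly dominated by a pure or mixed strategy. There is a good reason to expect that it cannot win. On bounded time intervals a large Moran population follows, up to a change of time, the replicator dynamics \cite{traulsen}, and by the results of \cite{akin} and \cite{samuelson} this dynamics removes strictly dominated strategies along every interior orbit.

Dominated strategies are known to survive under other dynamics. Examples are the discrete-time replicator dynamics \cite{dekel}, monotone dynamics which are not convex \cite{hofbauerweibull}, \cite{viossat}, innovative dynamics \cite{hofbauersandholm} and imitation biased towards rare or common strategies \cite{mv}. Under random pay-off shocks they are removed if the noise is small, but may win if it is large enough \cite{imhof}. Stationary distributions of models with mutations are a different matter, see \cite{kuzmics}. The examples just listed either change the deterministic dynamics or use noise which does not vanish. We know of no earlier example in which the limiting dynamics is the replicator dynamics, the noise vanishes, and a dominated strategy takes over.

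We will show that the answer depends on the number of strategies. Let $w$ be the intensity of selection. Suppose that $Nw\to\infty$ and that all initial frequencies are at least $(Nw)^{-\eta}$, where $\eta>0$ is small and depends on the game. With at most three strategies, iteratively strictly dominated strategies become extinct with probability tending to 1. With any number of strategies, the same is true for iterated domination by pure strategies. But with four or more strategies there are open sets of games in which a strictly dominated strategy is fixated with probability tending to 1, from all such initial conditions. The winner may even be both dominated and a repeller, which strengthens the example of \cite{fn}.

Our games consist of a rock-paper-scissors game and an additional strategy, as in \cite{dekel} and \cite{hofbauerweibull}. The additional strategy is a variant of the ``feeble twin'' of \cite{hofbauersandholm}. In those works it survives in the deterministic dynamics. Here it does not, and it wins because one of the strategies in the mixture which dominates it dies out first. That an attracting heteroclinic cycle causes extinctions in a finite population was already noticed by May and Leonard \cite{mayleonard}. The idea of following logarithms of population sizes over logarithmic times is taken from \cite{durrett}, \cite{cmt} and \cite{cks}. Those papers allow mutations, and follow a succession of resident equilibria. Our estimate requires no hypothesis on the deterministic dynamics and is uniform in $w$.

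Sect.~\ref{secdef} contains the definitions. In Sect.~\ref{seclog} we prove the general estimate for the logarithms of the frequencies, and in Sect.~\ref{secext} we derive from it the two extinction theorems. The games in which a dominated strategy wins are the subject of Sect.~\ref{secfix}. Sect.~\ref{secconc} discusses what remains open. Three auxiliary estimates are proved in the Appendix.

\section{Definitions and notations}
\label{secdef}

\subsection{The Moran process with $d$ strategies}
Let $M=(m_{ij})$ be a $d\times d$ pay-off matrix with positive entries, and let $w\in(0,1]$. A state is a vector $n=(n_1,\dots,n_d)$ of non-negative integers with sum $N$, and $x=n/N$ is the vector of frequencies. The pay-off and the fitness of strategy $i$ are
\[
u_i=\frac{\sum_j m_{ij}n_j-m_{ii}}{N-1}=(Mx)_i+O(1/N)\;,\qquad f_i=1-w+wu_i\;.
\]
At each step one individual is drawn with probability proportional to its fitness. Its offspring, of the same type, replaces an individual drawn uniformly and independently. The fitnesses of the strategies present lie between two positive constants $f_-$ and $f_+$ which depend only on $M$.

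The replicator dynamics is $\dot x_i=x_i\,g_i(x)$, with growth rates
\[
g_i(x)=(Mx)_i-x\cdot Mx\;.
\]
For a non-empty proper subset $I$ of the strategies we write $n_I=\sum_{i\in I}n_i$ and $x_I=n_I/N$. If $n_I>0$, then $u_I$, $f_I$ and $g_I$ denote the averages of $u_i$, $f_i$ and $g_i$ over the individuals with strategies in $I$. We identify $\{i\}$ with $i$.

\subsection{Dominated strategies}
Strategy A is \textit{strictly dominated} if there is a probability vector $q$ such that
\[
m_{Aj}<\sum_i q_i m_{ij}\qquad\textrm{for all } j\;.
\]
By the minimax theorem, this holds if and only if $(Mx)_A<\max_i (Mx)_i$ for every frequency vector $x$. The maximum is over all strategies of the game, whether present or not. The domination is \textit{pure} if $q$ is concentrated on one strategy.

We may delete a strictly dominated strategy, then one which is strictly dominated in the remaining game, and so on. The strategies deleted in this way are \textit{iteratively dominated}. If only pure domination is used, they are \textit{iteratively purely dominated}.

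\subsection{Continuous time and large populations}
The large parameter in this paper is $K=Nw$, and we put $L=\log K$. Note that $N\geq K$. If $K$ stays bounded, every strategy with initial frequency bounded away from 0 has fixation probability bounded away from 0, see the end of the Appendix.

We run the process in continuous time, letting an individual of type $j$ be replaced by one of type $i$ at rate $f_in_in_j/K$. If the events with $i=j$ are counted, the successive events are exactly the steps of the Moran process. We denote the generator by $\G$. The total rate of events is at most $f_+N/w=f_+K/w^2$.

When $0<n_I<N$, the number $n_I$ increases and decreases by 1 at the respective rates
\begin{equation}\label{rates}
a_I=f_I\,\frac{n_I(1-x_I)}{w}\;,\qquad b_I=f_{I^c}\,\frac{n_I(1-x_I)}{w}\;.
\end{equation}
In particular, for a constant $C_0$ depending only on $M$,
\begin{equation}\label{ratio}
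e^{-C_0w}\leq a_I/b_I\leq e^{C_0w}\;.
\end{equation}
We let $\tau_I\leq\infty$ be the first time at which $n_I=0$.

We will observe the process on a time interval $[0,TL]$, with a tolerance $\eta>0$. A state is \textit{$\eta$-interior} if $x_i\geq K^{-\eta}$ for all $i$. An event holds \textit{with high probability} if its probability is at least $1-K^{-c}$ whenever $K\geq K_0$. Here $c>0$ and $K_0$ may depend on $M$, $T$ and $\eta$, but not on $N$, $w$ or the initial state. By comparison with a Poisson process, the interval $[0,TL]$ contains with high probability at most $2f_+T(N/w)L$ steps.

Constants implied by $O(\cdot)$, and those denoted $C$, depend only on the pay-off matrix. We always take $K$ large in terms of $M$, $T$ and $\eta$, so that bounded terms may be absorbed in $O(\eta L)$.

\section{Frequencies on a logarithmic scale}
\label{seclog}

We define the \textit{depth} of a set $I$ of strategies as
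\[
y_I=-\log\left(x_I+\frac1K\right)=L-\log(1+wn_I)\;.
\]
Then $-1\leq y_I\leq L$ and $x_I\leq e^{-y_I}$. The jumps of $y_I$ are smaller than 1, and $y_I=L$ exactly when $I$ is extinct. At an $\eta$-interior state all depths are at most $\eta L$.

In the replicator dynamics the derivative of $-\log x_I$ is $-g_I$. Our first result says that the integrated form of this identity remains approximately true, even when only a few individuals are left.

\begin{theorem}\label{theolog}
Let $M$ be any positive pay-off matrix and let $T,\eta>0$. From any initial state, with high probability,
\begin{equation}\label{main}
\left|\,y_I(t)-y_I(s)+\int_s^t g_I(x(t'))\,dt'\,\right|\leq\eta L
\end{equation}
for all non-empty proper subsets $I$ and all $0\leq s\leq t\leq\min(\tau_I,TL)$.
\end{theorem}

The integral is taken along the random trajectory. We do not assert that this trajectory stays close to a single deterministic orbit.

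\medskip\noindent\textbf{Proof}
Fix $I$ and let $z=wn_I$. Suppose $0<n_I<N$. Then $z$ jumps by $\pm w$, and (\ref{rates}) gives
\begin{align*}
w(a_I-b_I)&=z(1-x_I)(u_I-u_{I^c})=z\,\bigl(g_I+O(1/N)\bigr)\;,\\
w^2(a_I+b_I)&=O(z)\;.
\end{align*}
A jump changes $1+z$ by a factor between $1/2$ and $2$. By Taylor's formula and $z\leq N$,
\begin{equation}\label{drift}
\G y_I=-\frac{z\,(g_I+O(1/N))}{1+z}+O\left(\frac{z}{(1+z)^2}\right)=-g_I+O\left(\frac1{1+z}\right)\;.
\end{equation}
This also holds if $n_I=N$, because then $\G y_I=g_I=0$.

The sum of the squared jumps of $y_I$, weighted by their rates, is $O(z/(1+z)^2)=O(1)$. By Proposition \ref{propmart} in the Appendix, with high probability $y_I(t)-y_I(s)$ differs from $\int_s^t\G y_I$ by at most $\eta L/2$ for all $s\leq t\leq TL$.

It remains to integrate the error in (\ref{drift}). For $z_0\geq1$, let $\Theta$ be the total time during which $0<z\leq z_0$. Then
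\[
\int_0^{\min(\tau_I,TL)}\frac{dt}{1+z}\leq\frac{TL}{z_0}+\Theta\;.
\]
We fix $z_0$ so large that the first term contributes at most $\eta L/4$ to the error. By Proposition \ref{propocc}, $\Theta$ has an exponential tail uniformly in $N$ and $w$. So with high probability the second term also contributes at most $\eta L/4$. There are finitely many sets $I$, and the result follows. $\blacksquare$

\medskip
We call a trajectory \textit{regular} for $M$ if it starts at an $\eta$-interior state and satisfies (\ref{main}) for all $I$, $s$ and $t$ as in the theorem. Only the functions $g_I$ enter this definition, so it makes sense for any real matrix. Most of our arguments are deterministic statements about regular trajectories. The following one will be used three times.

\begin{proposition}\label{proplast}
Consider a regular trajectory, two strategies $i$ and $j$, a number $\kappa\in[0,1]$ and a time $t\leq\min(\tau_i,\tau_j,TL)$. Suppose that $g_i+\kappa g_j\geq-Cx_i-\psi$ on $[0,t]$, where $\psi\geq0$ and $\int_0^t\psi=O(\eta L)$. Then
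\[
y_i(t)\leq\kappa\max_{s\leq t}y_j(s)+O(\eta L)\;.
\]
\end{proposition}

\noindent\textbf{Proof}
Let $s$ be the supremum of the times in $[0,t]$ at which $y_i\leq\eta L$. Time 0 is one of them. We have $y_i(s)\leq\eta L+1$, and $x_i\leq K^{-\eta}$ on $(s,t]$. By (\ref{main}),
\[
y_i(t)+\kappa y_j(t)\leq y_i(s)+\kappa y_j(s)+CTLK^{-\eta}+O(\eta L)\;.
\]
As $y_j(t)\geq-1$, this is the desired bound. $\blacksquare$

\section{Extinction of dominated strategies}
\label{secext}

We say that strategy $i$ \textit{declines} if there is $\gamma>0$, depending only on $M$, such that for all small enough $\eta$ every regular trajectory satisfies
\begin{equation}\label{declines}
y_i(t)\geq\gamma t-O(\eta L)\qquad\textrm{for } t\leq\min(\tau_i,TL)\;.
\end{equation}
This has two consequences. First, $x_i\leq\min(1,e^{O(\eta L)-\gamma t})$ on $[0,TL]$, so that
\begin{equation}\label{smallint}
\int_0^{TL}x_i\,dt=O(\eta L)\;.
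\end{equation}
Second, if $T=2/\gamma$ and $\eta$ is small, then $\tau_i<TL$, because $y_i\leq L$. By Theorem \ref{theolog}, a declining strategy is therefore extinct within $O((N/w)L)$ steps with high probability.

No extinction can occur very early. If $\mu$ is the largest entry of $M$, then $|g_i|\leq\mu$, and (\ref{main}) gives $y_i(t)\leq2\eta L+\mu t$. Thus, for $\eta\leq1/4$, on a regular trajectory
\begin{equation}\label{notearly}
\tau_i\leq TL\quad\textrm{implies}\quad\tau_i\geq\frac{L}{2\mu}\;.
\end{equation}

\begin{proposition}\label{proppure}
Let $E$ be a set, possibly empty, of strategies which decline. If $m_{Aj}<m_{Bj}$ for all $j\notin E$, then A declines.
\end{proposition}

\noindent\textbf{Proof}
There is $\gamma>0$ such that $g_B-g_A\geq\gamma-C\sum_{j\in E}x_j$. By (\ref{main}) and (\ref{smallint}),
\[
y_A(t)\geq y_B(t)+\gamma t-O(\eta L)\qquad\textrm{for }t\leq\min(\tau_A,\tau_B,TL)\;.
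\]
If $\tau_B\leq\min(\tau_A,TL)$, then (\ref{notearly}) gives $y_A(\tau_B)\geq L+\gamma L/(2\mu)-O(\eta L)$. For small $\eta$ this exceeds $L$, which is impossible. So the displayed inequality holds up to $\min(\tau_A,TL)$, and it implies (\ref{declines}). $\blacksquare$

\medskip
Applying the proposition to the deleted strategies one after the other, we obtain

\begin{theorem}\label{theopure}
Consider a Moran process with any number of strategies, and suppose that A is iteratively purely dominated. There is $\eta>0$ such that, from $\eta$-interior initial states, with high probability A becomes extinct within $O((N/w)\log(Nw))$ steps.
\end{theorem}

If A is dominated by a mixture $q$, the same calculation gives only $y_A\geq\sum_iq_iy_i+\gamma t-O(\eta L)$. So A is deeper than an average of the strategies in the mixture, but one of them may still reach depth $L$ first. With three strategies this is of no help to A.

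\begin{theorem}\label{theothree}
If there are at most three strategies, the conclusion of Theorem \ref{theopure} holds for every iteratively dominated strategy.
\end{theorem}

\noindent\textbf{Proof}
We may always remove a dominated strategy from the mixture which dominates it and normalize. In particular, in a game with two strategies every dominated strategy is purely dominated. By Proposition \ref{proppure}, it suffices to consider three strategies A, B and C with
\[
m_{Aj}\leq q_Bm_{Bj}+q_Cm_{Cj}-\gamma\quad\textrm{for all }j\;,
\]
where $q_B,q_C\geq0$, $q_B+q_C=1$ and $\gamma>0$, and to show that A declines.

Take a regular trajectory and let $\tau=\min(\tau_A,\tau_B,\tau_C,TL)$. By (\ref{main}), $y_A(t)\geq\gamma t-O(\eta L)$ on $[0,\tau]$, and hence $\int_0^\tau x_A=O(\eta L)$. If $\tau=\min(\tau_A,TL)$, we are done. Otherwise we may suppose that $\tau=\tau_B$.

We claim that $m_{BC}<m_{CC}$. Indeed, $g_B=m_{BC}-m_{CC}+O(x_A+x_B)$. If the claim were false, Proposition \ref{proplast} with $i=B$ and $\kappa=0$ would give $L=y_B(\tau)=O(\eta L)$, which is absurd for small $\eta$.

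The claim and the domination imply $m_{AC}\leq m_{CC}-\gamma$. After time $\tau$ only A and C are present, so that
\[
g_A=m_{AC}-m_{CC}+O(x_A)\leq-\gamma/2\qquad\textrm{as long as } y_A\geq\eta L\;.
\]
Let $s$ be the first time from $\tau$ on at which $y_A<\eta L$. For $\tau\leq t\leq\min(s,\tau_A,TL)$ we have
\[
y_A(t)\geq y_A(\tau)+\frac\gamma2(t-\tau)-\eta L\geq\frac\gamma2\,t-O(\eta L)\;.
\]
By (\ref{notearly}), the right-hand side exceeds $\eta L$ if $\eta$ is small. Therefore $s>\min(\tau_A,TL)$, and (\ref{declines}) holds with $\gamma/2$. $\blacksquare$

\section{Fixation of a dominated strategy with four or more strategies}
\label{secfix}

Consider four strategies R, P, S and A, in this order. Let $\delta=1/20$, $\varepsilon=10^{-4}$, $\sigma\in\{0,1\}$ and
\begin{equation}\label{game}
\Gamma=\begin{pmatrix}
0&-4&1&0\\
3&0&-9&3\sigma\\
-2&8&0&0\\
3\delta-\varepsilon&\;-4+4\delta-\varepsilon&\;1-10\delta-\varepsilon&\;3\delta\sigma-\varepsilon
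\end{pmatrix}\;.
\end{equation}
The first three strategies form a rock-paper-scissors game. To have $d>4$ strategies we add $d-4$ \textit{spare} ones. The column of a spare strategy $k$ is a copy of the column of S. Its row is given by $\Gamma_{kA}=0$ and $\Gamma_{kj}=\Gamma_{Sj}-1$ for $j\neq A$. In all cases
\begin{equation}\label{dom}
\Gamma_{Aj}=(1-\delta)\,\Gamma_{Rj}+\delta\,\Gamma_{Pj}-\varepsilon\qquad\textrm{for all }j\;,
\end{equation}
so that A is strictly dominated by a mixture of R and P.

Let $M_\sigma$ be the positive matrix obtained by adding 30 to all entries of $\Gamma$. This does not change the growth rates. Distances between matrices are measured by the largest difference between corresponding entries. Our main result is

\begin{theorem}\label{theomain}
For each $d\geq4$ there are $\theta,\eta>0$ such that the following holds for $\sigma\in\{0,1\}$ and every $d\times d$ pay-off matrix $M$ within distance $\theta$ of $M_\sigma$. Strategy A is strictly dominated and, from $\eta$-interior initial states, A is fixated with high probability. Moreover:
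\begin{itemize}
\item If $\sigma=1$, with high probability fixation occurs within $O((N/w)\log(Nw))$ steps.
\item If $\sigma=0$, then $m_{AA}<m_{iA}$ for all $i\neq A$, so that A is a repeller.
\end{itemize}
\end{theorem}

Before the proof, we explain the choice of the numbers. Strategy A soon becomes rare, and the population cycles among R, P and S, ever closer to the boundary. While S prevails, R grows at rate 1 and P decays at rate 9. So P sinks 9 times as deep as R was. In the same way, S then sinks $2/3$ as deep as P was, and R sinks $1/2$ as deep as S was. Depths are tripled at each turn, and every new record belongs to P. Thus P should be the first to reach depth $L$, whatever the value of $K$. The depth of A stays close to that of R, so A is still present at that moment. Once P is gone, A grows whenever it is rare.

The proof does not need to follow the individual turns. It must, however, deal with initial conditions from which the deterministic orbit converges to the equilibrium of the rock-paper-scissors game. This equilibrium is
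\[
p=\frac1{183}\,(116,23,44)\;,
\]
at which R, P and S all have pay-off $-48/183$ in $\Gamma$. We write $\hat x=(x_R,x_P,x_S)$ and $\nu=1-x_R-x_P-x_S$, and we extend vectors with three coordinates by zeros when necessary. Since $\Gamma_{ij}+\Gamma_{ji}=-1$ for distinct $i,j\in\{R,P,S\}$, every $v\in\mathbb{R}^3$ satisfies
\begin{equation}\label{quad}
v\cdot\Gamma v=-(v_Rv_P+v_Pv_S+v_Sv_R)\;.
\end{equation}
This equals $\frac12|v|^2$ if the coordinates of $v$ have sum 0.

We first show that random fluctuations drive the population away from $p$ at a definite rate.

\begin{proposition}\label{propescape}
Let $M$ be close enough to $M_\sigma$ and let $T>0$. From any initial state, the following holds with high probability. In every time interval contained in $[0,TL]$ throughout which $\nu\leq K^{-0.52}$, the time spent in the set $\{|\hat x-p|\leq1/17\}$ is at most $21L$.
\end{proposition}

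\noindent\textbf{Proof}
By (\ref{quad}), the linear system defining $p$ is non-singular. So for $M$ close to $M_\sigma$ there is a probability vector $p'$ on $\{R,P,S\}$ at which these three strategies have equal pay-offs in $M$, with
\[
p'_i>\frac18\qquad\textrm{and}\qquad|p'-p|\leq\frac1{16}-\frac1{17}\;.
\]
We may also assume that $v\cdot Mv\geq0.49|v|^2$ for $v\in\mathbb{R}^3$ with sum 0, and that all fitnesses are at least 1.

Put $v=\hat x-p'$. We use the relative entropy, the usual Lyapunov function for the replicator dynamics \cite{hofbauersigmund}, in the form
\[
D=\sum_{i\in\{R,P,S\}}\left(x_i-p'_i-p'_i\log\frac{x_i}{p'_i}\right)=\sum_{i\in\{R,P,S\}}\int_0^{v_i}\frac{s\,ds}{p'_i+s}\;.
\]
We always have $D\geq|v|^2/2$, and $D\leq8|v|^2$ if $|v|\leq1/16$. Therefore the set $U=\{D\leq1/32\}$ contains $\{|\hat x-p|\leq1/17\}$, and $|v|^2\geq D/8$ on $U$. We will bound the time spent in $U$.

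Let $\chi\leq1$ be smooth and non-decreasing, equal to the identity on $[0,1/32]$ and constant on $[1/16,\infty]$. Then $Q=\chi(D)$ is smooth on the whole simplex. Also $|\nabla Q|=O(\sqrt Q)$, because $|\nabla D|=O(|v|)$ and $Q\geq D/2$ where $D\leq1/16$.

Let $\xi=KQ$. Its jumps satisfy
\begin{equation}\label{jumps}
|\Delta\xi|=K\cdot O\left(\frac{\sqrt Q}{N}+\frac1{N^2}\right)=O\left(w\sqrt{\frac{\xi+1}{K}}\right)\;.
\end{equation}
Thus $|\Delta\xi|\leq(\xi+1)/2$ for large $K$. As the total rate is $O(K/w^2)$, the sum of the $(\Delta\xi)^2$ weighted by their rates is $O(\xi+1)$.

We now estimate the drift of $\xi$ at states with $\nu\leq K^{-0.52}$. Since $x_i\partial_iD=v_i$ for $i\in\{R,P,S\}$, Taylor's formula gives
\begin{align*}
\G\xi={}&K\chi'(D)\sum_{i\in\{R,P,S\}}v_i\,\bigl(g_i(x)+O(1/N)\bigr)\\
&+\frac12\sum_{i,j}f_ix_ix_j(\partial_i-\partial_j)^2Q+O(1/N)\;.
\end{align*}
Let $\tilde x=\hat x/(1-\nu)$ and $\tilde v=\tilde x-p'=v+O(\nu)$. For $i\in\{R,P,S\}$ we have $g_i(x)=g_i(\tilde x)+O(\nu)$ and $g_i(\tilde x)=O(|\tilde v|)$. Moreover $\sum_i\tilde v_ig_i(\tilde x)=\tilde v\cdot M\tilde v$. So the first sum is at least
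\[
0.49|v|^2-O\bigl((\nu+1/N)|v|+\nu^2\bigr)\geq0.48|v|^2-O(K^{-1.04})\;.
\]
The second sum is bounded. On $U$ all its terms are non-negative, because $D$ is convex, and the term with $(i,j)=(R,P)$ is at least
\[
x_Rx_P\left(\frac{p'_R}{x_R^2}+\frac{p'_P}{x_P^2}\right)\geq2\sqrt{p'_Rp'_P}\geq\frac14\;.
\]
For large $K$ and $\nu\leq K^{-0.52}$ we conclude that
\begin{equation}\label{xidrift}
\G\xi\geq0.06\,\xi+0.11\ \textrm{ on }U\;,\qquad\G\xi\geq-C\ \textrm{ outside }U\;.
\end{equation}

To turn this exponential growth into linear growth, take $\omega\geq1$ and let
\[
h(\xi)=\log(\xi+\omega)-\frac{\omega^2}{\xi+\omega}\;,\qquad h'(\xi)=\frac{\xi+\omega+\omega^2}{(\xi+\omega)^2}\;.
\]
We have $|h''(\xi)|\leq2h'(\xi)/(\xi+\omega)$, and along a jump $|h''|$ grows by a factor of at most 8. Hence
\[
\G h(\xi)\geq h'(\xi)\left(\G\xi-C_1\,\frac{\xi+1}{\xi+\omega}\right)\;,
\]
with $C_1$ independent of $\omega$. Fix $\omega=\max(1,100\,C_1)$. By (\ref{xidrift}), on $U$ we get
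\[
\G h(\xi)\geq\frac{(\xi+\omega+\omega^2)(\xi+2)}{20\,(\xi+\omega)^2}\geq\frac1{20}\;.
\]
Outside $U$ we have $\xi\geq K/32$, and so $\G h(\xi)\geq-O(1/K)$.

At every state the jumps of $h(\xi)$ are $O(|\Delta\xi|/(\xi+1))$, so by (\ref{jumps}) Proposition \ref{propmart} applies to $h(\xi)$. With high probability, on every subinterval of $[0,TL]$ the integral of $\G h(\xi)$ exceeds the increment of $h(\xi)$ by at most $L/50$. That increment is at most $L+O(1)$, because $0\leq\xi\leq K$. On an interval with $\nu\leq K^{-0.52}$, the time spent in $U$ is then at most $20\,(L+L/50+O(1))\leq21L$. $\blacksquare$

\medskip
The next result is the core of the argument.

\begin{proposition}\label{propfirst}
Let $T=6000$. For all small enough $\eta>0$ there is $\theta>0$ with the following property. If $M$ is within distance $\theta$ of $M_\sigma$ and the initial state is $\eta$-interior, then with high probability the trajectory is regular for $\Gamma$ and
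\begin{equation}\label{pfirst}
\tau_P\leq5810\,L\;,\qquad y_A(\tau_P)\leq0.95\,L\;.
\end{equation}
\end{proposition}

\noindent\textbf{Proof}
Take $\theta\leq\eta/(4T)$, and small enough for Proposition \ref{propescape}. The growth rates of $M$ and $\Gamma$ differ by at most $2\theta$. By Theorem \ref{theolog} with $\eta/2$ in place of $\eta$, the trajectory is with high probability regular for $\Gamma$. We fix such a trajectory which also satisfies the conclusion of Proposition \ref{propescape}. From now on the $g_i$ are the growth rates of $\Gamma$, so the implied constants depend only on $d$. Let
\[
\tau=\min(\tau_R,\tau_P,\tau_S,\tau_A,TL)\;.
\]

We first show that A and the spare strategies become rare. By (\ref{dom}) and (\ref{main}),
\begin{equation}\label{depthA}
y_A(t)=(1-\delta)\,y_R(t)+\delta\,y_P(t)+\varepsilon t+O(\eta L)\qquad\textrm{for }t\leq\tau\;.
\end{equation}
In particular $y_A(t)\geq\varepsilon t-O(\eta L)$, and $\int_0^\tau x_A=O(\eta L)$. A spare strategy $k$ has $g_k=g_S-1+x_A$, so that $y_k(t)\geq t-O(\eta L)$ for $t\leq\min(\tau,\tau_k)$. Therefore
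\begin{equation}\label{nu}
\nu(t)\leq e^{O(\eta L)-\varepsilon t}\ \textrm{ for }t\leq\tau\;,\qquad\int_0^\tau\nu\,dt=O(\eta L)\;.
\end{equation}

Next we bound the depths of S and R. By (\ref{quad}), $x\cdot\Gamma x\leq O(\nu)$. Reading the rows of (\ref{game}), we find
\begin{align*}
g_S+\tfrac23\,g_P&\geq(-2x_R+8x_P)+(2x_R-6x_S)-O(\nu)\geq-6x_S-O(\nu)\;,\\
g_R+\tfrac12\,g_S&\geq(-4x_P+x_S)+(-x_R+4x_P)-O(\nu)\geq-x_R-O(\nu)\;.
\end{align*}
Since $y_P\leq L$, two successive applications of Proposition \ref{proplast} give
\begin{equation}\label{depthRS}
y_S(t)\leq\tfrac23L+O(\eta L)\;,\qquad y_R(t)\leq\tfrac13L+O(\eta L)\qquad\textrm{for }t\leq\tau\;.
\end{equation}

Now we bound $\tau$. If $\nu=0$, then $\sum_ip_ig_i=-(x-p)\cdot\Gamma(x-p)$. By (\ref{quad}), in general
\[
\sum_ip_ig_i=-\tfrac12|\hat x-p|^2+O(\nu)\;.
\]
Using (\ref{main}), (\ref{nu}) and (\ref{depthRS}), for small $\eta$ we obtain
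\[
\int_0^\tau|\hat x-p|^2\,dt\leq2\sum_ip_iy_i(\tau)+O(\eta L)\leq\frac{182}{183}\,L+O(\eta L)\leq L\;.
\]
Hence the time before $\tau$ with $|\hat x-p|>1/17$ is at most $289L$. If $\tau>5500L$, then (\ref{nu}) gives $\nu\leq K^{-0.55+O(\eta)}\leq K^{-0.52}$ on $[5500L,\tau]$. By Proposition \ref{propescape}, the time in this interval with $|\hat x-p|\leq1/17$ is at most $21L$. In any case
\[
\tau\leq(5500+289+21)\,L=5810\,L<TL\;.
\]

Finally, we insert these bounds in (\ref{depthA}):
\[
y_A(\tau)\leq\left(\frac{0.95}{3}+0.05+0.581+O(\eta)\right)L\leq0.95\,L
\]
for small $\eta$. At time $\tau$ the depths of R, S and A are all smaller than $L$, and $\tau<TL$. So $\tau=\tau_P$, which proves (\ref{pfirst}). $\blacksquare$

\medskip
After the extinction of P, a comparison with a birth-death process is enough.

\medskip\noindent\textbf{Proof of Theorem \ref{theomain}}
Take $\eta\leq1/100$ and $\theta<\varepsilon/2$ as in Proposition \ref{propfirst}, for both values of $\sigma$. By (\ref{dom}), A is strictly dominated in $M$. If $\sigma=0$, then $\Gamma_{AA}=-\varepsilon$ and the other entries of that column are 0, which gives the last assertion of the theorem.

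Let $J$ be the set of all strategies other than A. Consider a state with $x_P=0$ and $0<x_A<1$, and let $\zeta$ be the vector of frequencies among the individuals in $J$. For $i,j\notin\{A,P\}$ we have
\[
\Gamma_{iA}=0\;,\qquad\Gamma_{Aj}\geq3\delta-\varepsilon\;,\qquad\Gamma_{ij}+\Gamma_{ji}\leq0\;.
\]
So the growth rates of $\Gamma$ satisfy
\begin{align}
g_A-g_J&=(1-x_A)\bigl[(\Gamma\zeta)_A-\zeta\cdot\Gamma\zeta\bigr]+x_A\Gamma_{AA}\nonumber\\
&\geq0.15\,(1-x_A+\sigma x_A)-\varepsilon\;.\label{advantage}
\end{align}
The difference $u_A-u_J$ is within $2\theta+O(1/N)$ of $g_A-g_J$. For large $K$, it is thus at least $0.03$ if $x_A\leq3/4$, and at least $-0.001$ in any case.

All fitnesses lie in $[f_0,2f_0]$, where $f_0=1+19w$. Put $\lambda=w/(100f_0)\geq w/2000$. Applying the mean value theorem to $\log(a_A/b_A)=\log f_A-\log f_J$, we see that at states with $n_P=0$ and $n_A=k$
\[
\frac{a_A}{b_A}\geq\rho_k\;,\qquad\textrm{where}\quad\rho_k=\begin{cases}e^{\lambda}&\textrm{if }k\leq3N/4\;,\\ e^{-\lambda}&\textrm{otherwise}\;.\end{cases}
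\]
If $N\geq12$, then $e^{-\lambda l}\leq\prod_{k=1}^l\rho_k^{-1}\leq e^{-\lambda l/3}$ for $0\leq l<N$. By Proposition \ref{propcomp}, the probability that A is not fixated from such a state is at most
\[
\frac{e^{-\lambda k/3}}{1-e^{-\lambda/3}}\cdot\frac{1-e^{-\lambda}}{1-e^{-\lambda N}}\leq6\,e^{-wk/6000}
\]
for large $K$. By (\ref{pfirst}), with high probability $\tau_P$ is finite and $wn_A(\tau_P)\geq K^{1/20}-1$. The strong Markov property at $\tau_P$ now shows that A is fixated with high probability.

Suppose finally that $\sigma=1$. Consider a trajectory which is regular for $\Gamma$, satisfies (\ref{pfirst}) and ends in fixation of A. For $t=\min(\tau_J,TL)$, (\ref{main}) and (\ref{advantage}) give
\[
(0.15-\varepsilon)(t-\tau_P)\leq(y_J-y_A)(t)-(y_J-y_A)(\tau_P)+2\eta L\leq2L+2+2\eta L\;.
\]
Hence $t\leq\tau_P+14L<TL$. So the fixation time $\tau_J$ is smaller than $TL$, and with high probability the number of steps is $O((N/w)L)$. $\blacksquare$

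\medskip
For a fixed intensity of selection, Theorems \ref{theothree} and \ref{theomain} give the following answer to the question in the Introduction.

\begin{corollary}
Fix $w\in(0,1]$, and let the initial frequencies converge, as $N\to\infty$, to a point $x$ in the interior of the simplex. If $d\leq3$, the fixation probability of every strictly dominated strategy tends to 0. For each $d\geq4$ there is a non-empty open set of pay-off matrices, independent of $w$ and $x$, for which the fixation probability of a strictly dominated strategy tends to 1.
\end{corollary}

\section{Conclusions}
\label{secconc}

A large Moran population, started with all strategies well represented, respects iterated domination by pure strategies. It respects domination by mixed strategies in all games with $d$ strategies if and only if $d\leq3$. For the games of Theorem \ref{theomain}, the limits of large population and large time disagree as much as possible. If $N\to\infty$ first, the frequency of A tends to 0 from every interior initial condition. If $t\to\infty$ first, it tends to 1. When $\sigma=1$ no long wait for an unlikely fluctuation is involved: for fixed $w$, a number of generations of order $\log N$ suffices.

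The margin of domination in our example is small. We did not try to optimize it, and the proof gives no realistic estimate of the population size at which the effect appears. It would be interesting to know how large the margin of a winning strategy can be, relative to the range of the pay-offs. Another open problem is to include mutations, which may bring P back, and to find the mutation rates for which a dominated strategy still takes over.

\appendix
\section{Some auxiliary estimates}

The first estimate is a standard exponential martingale bound, in the form in which we used it.

\begin{proposition}\label{propmart}
Let $F$ be a function of the state, possibly depending on $N$ and $w$. Suppose that its jumps satisfy $|\Delta F|\leq C$, and that at each state the sum of the $(\Delta F)^2$ weighted by their rates is at most $C$. Then for all $T,\eta>0$, with high probability,
\[
\left|F(n(t))-F(n(s))-\int_s^t\G F\right|\leq\eta L\qquad\textrm{for all }0\leq s\leq t\leq TL\;.
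\]
\end{proposition}

\noindent\textbf{Proof}
Let $Z_t=F(n(t))-F(n(0))-\int_0^t\G F$ and $0<\lambda\leq1/C$. Since $e^s\leq1+s+s^2$ for $|s|\leq1$, we have $e^{-\lambda F}\G e^{\lambda F}\leq\lambda\G F+C\lambda^2$. So $\exp(\lambda Z_t-C\lambda^2t)$ is a supermartingale, and
\[
\mathbb{P}\left(\sup_{t\leq TL}Z_t\geq\eta L/2\right)\leq K^{-\lambda\eta/2+C\lambda^2T}\;.
\]
The exponent is negative for small $\lambda$. The same bound holds for $-Z$. $\blacksquare$

\medskip
The second estimate says that a set of strategies cannot remain long on the verge of extinction.

\begin{proposition}\label{propocc}
Let $z_0\geq1$ and $K\geq2z_0$. Let $\Theta$ be the total time during which $0<wn_I\leq z_0$, and put $\Theta_0=2z_0e^{C_0z_0}/f_-$. Then, from any initial state, $\mathbb{P}(\Theta>2j\Theta_0)\leq2^{-j}$ for $j=1,2,\dots$
\end{proposition}

\noindent\textbf{Proof}
Fix an integer $k$ with $1\leq k\leq z_0/w$, so that $k\leq N/2$, and let
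\[
\phi=\sum_{l=0}^{\min(n_I,k)-1}e^{-C_0wl}\;.
\]
Then $0\leq\phi\leq k$, and (\ref{ratio}) gives $\G\phi\leq0$ at all states. If $n_I=k$, then by (\ref{rates})
\[
\G\phi=-b_I\,e^{-C_0w(k-1)}\leq-\frac{f_-k}{2w}\,e^{-C_0z_0}\;.
\]
By Dynkin's formula, the expected time with $n_I=k$ is at most $2we^{C_0z_0}/f_-$. Summing over $k$, we get $\mathbb{E}\,\Theta\leq\Theta_0$ from every initial state. Thus $\mathbb{P}(\Theta>2\Theta_0)\leq1/2$, and the strong Markov property gives the result for all $j$. $\blacksquare$

\medskip
The last estimate is a version of the lower bound of Ferreira and Neves \cite[Sect.~3]{fn}, which they obtain by coupling. We give a short proof which applies to all $N$ and $w$.

\begin{proposition}\label{propcomp}
Suppose that, for $0<k<N$, we have $a_A/b_A\geq\rho_k>0$ at every state with $n_A=k$ which is accessible from the initial state. Let $\phi(k)=\sum_{l=k}^{N-1}\prod_{j=1}^l\rho_j^{-1}$. Then the probability that A is not fixated is at most $\phi(n_A(0))/\phi(0)$.
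\end{proposition}

\noindent\textbf{Proof}
At an accessible state with $n_A=k\in\{1,\dots,N-1\}$,
\[
\G\phi(n_A)=\left(b_A-\frac{a_A}{\rho_k}\right)\prod_{j=1}^{k-1}\rho_j^{-1}\leq0\;.
\]
So $\phi(n_A(t))$ is a bounded supermartingale. Its limit is 0 if A is fixated and $\phi(0)$ otherwise. $\blacksquare$

\medskip
By (\ref{ratio}) we may always take $\rho_k=e^{-C_0w}$. This shows that each strategy $i$ is fixated with probability at least $x_i(0)\,e^{-C_0K}$. The condition $Nw\to\infty$ is therefore necessary in Theorems \ref{theopure}, \ref{theothree} and \ref{theomain}.

\end{document}
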